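\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Tight Simultaneous Guarantees for Proportional Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kellerhals and Peters (NeurIPS'24) showed that one clustering can be $(1+\sqrt2)$-proportionally fair, $2$-individually fair, in the $(\gamma,\frac{2\gamma}{\gamma-1})$-transferable core for all $\gamma>1$, and in the $5$-$q$-core for all $q$. We lower the last two factors while keeping the first two. A metric version of priceability, which can be satisfied in polynomial time, implies the $3$-$q$-core for all $q$ at once. For the transferable core, we determine the exact factor implied by metric justified representation. It is at most $\sqrt\gamma/(\sqrt\gamma-1)$, and so tends to $1$ rather than $2$. We also show that $2$-individual fairness rules out every factor below $1+\sqrt2$ for proportional fairness, and every factor below $3$ for the $q$-core with $q\ge2$, even when the candidates are exactly the agents. This determines, for every $q$, the best core approximation that is compatible with optimal individual fairness.
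\end{abstract}

\section{Simultaneous fairness in clustering}

Suppose that $k$ centers are to be chosen for $n$ people who are located in a metric space. There are several accepted ways to say that the choice is fair. \emph{Individual fairness} \citep{JKL20} compares a person's distance to the centers with the radius of the smallest ball around that person that holds $\frac nk$ people. \emph{Proportional fairness} \citep{CFLM19} asks that no $\frac nk$ people can all gain much by opening a center of their own. The \emph{transferable core} \citep{LLS21} asks the same of the total distance of a somewhat larger group. If the centers form a committee, a person may care about several of its members. The \emph{$q$-core} \citep{EM25} therefore measures the distance to the $q$-th closest center, and lets larger groups propose more centers.

None of these notions can always be met exactly, so one looks for approximations. \citet{KP24} showed that there is no need to choose among them. Their main theorem derives constant approximations to the first three notions from one voting axiom, metric justified representation (mJR). A stronger axiom, mPJR, adds a $5$-approximation to the $q$-core for every $q$. They asked for the best attainable factors for proportional fairness and the $q$-core.

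One factor has since been lowered in isolation: if every agent is a possible center, a $2$-proportionally fair clustering exists \citep{CDO26b}. This leaves open which factors can be lowered without giving up the other guarantees. We show that the factors for the $q$-core and the transferable core can, and that the factor for proportional fairness cannot.

\paragraph{Our contributions.}
For $\gamma>1$, let
\begin{equation}\label{eq:tau}
\tau(\gamma)=\max_{m\in\{1,2,\dots\}}\frac{\gamma+m^2}{\gamma+m^2-2m}.
\end{equation}
The maximum is attained where $\frac\gamma m+m$ is smallest. Since $\gamma+m^2\ge 2m\sqrt\gamma$, we have
\[
\tau(\gamma)\le\frac{\sqrt\gamma}{\sqrt\gamma-1}=\frac{\gamma+\sqrt\gamma}{\gamma-1}<\frac{2\gamma}{\gamma-1}.
\]
Our main result follows. Here $N$ is the set of agents and $C$ is the set of candidate centers.

\begin{theorem}\label{thm:main}
For every instance with finite $C$, one can compute in polynomial time an outcome that
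\begin{enumerate}
\item[(1)] is in the $3$-$q$-core for every $q\le k$;
\item[(2)] is in the $(\gamma,\tau(\gamma))$-transferable core for every $\gamma>1$;
\item[(3)] satisfies $(1+\sqrt2)$-proportional fairness and, if $N\subseteq C$, $2$-individual fairness.
\end{enumerate}
For outcomes satisfying $2$-individual fairness, the factor $1+\sqrt2$ is optimal, and so is the factor $3$ for each fixed $q\ge2$. This holds even if $N=C$.
\end{theorem}

Part (3) is the guarantee of Kellerhals and Peters, which we retain. Table~\ref{tab:results} compares the factors.

In Section~\ref{sec:tradeoffs} we prove the lower bounds, in the form of trade-offs. They also show that the proportional fairness factor $2$ of \citet{CDO26b} cannot be combined with an individual fairness factor below $\frac52$. Moreover, even without individual fairness, no factor below $\frac52$ can be guaranteed for all $q$ at once.

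In Section~\ref{sec:axioms} we prove the upper bounds. Part (2) needs only mJR, and $\tau(\gamma)$ is exactly the factor that mJR implies. Part (1) needs more than mPJR, for which we show that the factor $5$ is tight. We derive it from \emph{metric priceability}, which records who pays for each center. Instead of extracting one cohesive subgroup from a deviating group, we use these payments to show that the group as a whole cannot afford its proposal.

\begin{table}[t]
\centering
\begin{tabular}{lccl}
\toprule
Notion & \citet{KP24} & This paper & Tightness\\
\midrule
$q$-core, all $q\ge2$ & $5$ \ ($4$ if $N\subseteq C$) & $3$ & optimal given $2$-IF\\
transferable core & $\frac{2\gamma}{\gamma-1}$ & $\tau(\gamma)$ & exact for mJR\\
proportional fairness & $1+\sqrt2$ & $1+\sqrt2$ & optimal given $2$-IF\\
individual fairness (IF) & $2$ & $2$ & known to be optimal\\
\bottomrule
\end{tabular}
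\caption{Factors that a single outcome achieves simultaneously.}
\label{tab:results}
\end{table}

\paragraph{Related work.}
\emph{Individual fairness} is due to \citet{JKL20}, who proved that its optimal factor is $2$.

For \emph{proportional fairness}, \citet{CFLM19} obtained the factor $1+\sqrt2$, and \citet{MS20} obtained better factors in special metric spaces. For arbitrary candidate sets, \citet{CDO26a} proved a lower bound of $2.1508$. For $N\subseteq C$ the optimal factor is $2$ \citep{CDO26b}, and such an outcome is $3$-individually fair by a result of \citet{KP24}. The \emph{transferable core} was introduced by \citet{LLS21}, whose factor Kellerhals and Peters improved to $\frac{2\gamma}{\gamma-1}$. \citet{KKK24} study a variant for committees.

The \emph{$q$-core} comes from work on sortition, where $N=C$. \citet{EM25} obtain the factor $6$ for all $q$, and \citet{KP24} obtain $\frac{3+\sqrt{17}}2\approx3.56$ for one value of $q$ that is given to the algorithm. Both algorithms also select every agent with equal probability, which we do not require. Without that requirement, Kellerhals and Peters obtain $5$ for all $q$, and $4$ if $N\subseteq C$. Rankings alone suffice for $4+\sqrt{13}$ \citep{KP26}.

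From \emph{multiwinner voting} we use justified representation \citep{ABC17}, priceability \citep{PS20}, and the expanding approvals rule \citep{AL20}, which \citet{ALMV24} adapted to metric spaces. The idea of imposing an approval axiom at every threshold, and the analysis of expanding approvals through payments, can be found in \citet{BP23}. \citet{HVE26} study a metric version of PJR+ and its verification. Our definition of metric priceability is a direct combination of these ideas. The contribution is the guarantee that we derive from it.

\paragraph{Model and notation.}
An instance consists of a set $N$ of $n$ \emph{agents} and a nonempty set $C$ of \emph{candidates} in a pseudometric space $(\mathcal X,d)$, together with a positive integer $k$. Different agents or candidates may share a location. An \emph{outcome} is a set $W\subseteq C$ with $|W|\le k$, and its elements are \emph{centers}. We write $B(x,y)$ for the closed ball of radius $y$ around $x$. For a finite set $S$, we let $d^q(x,S)$ be the $q$-th smallest distance from $x$ to an element of $S$, and we set $d^q(x,S)=\infty$ if $|S|<q$. We abbreviate $d^1(x,S)$ to $d(x,S)$. When an instance is described by a graph with edge lengths, $d$ is the shortest-path distance.

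\section{Trade-offs between the fairness notions}
\label{sec:tradeoffs}

We begin with the four notions, in the form used by \citet{KP24}.

\begin{definition}
Let $\alpha,\beta,\gamma\ge1$ and $q\in\{1,\dots,k\}$. An outcome $W$
\begin{itemize}
\item satisfies \emph{$\alpha$-proportional fairness} if, for every $c\in C\setminus W$, every $N'\subseteq N$ with $|N'|\ge\frac nk$ has a member $i$ with $d(i,W)\le\alpha\, d(i,c)$;
\item satisfies \emph{$\beta$-individual fairness}, in an instance with $N\subseteq C$, if $d(i,W)\le\beta\, r(i)$ for all $i\in N$, where $r(i)=\min\{y:|B(i,y)\cap N|\ge\frac nk\}$;
\item is in the \emph{$(\gamma,\alpha)$-transferable core} if $\sum_{i\in N'}d(i,W)\le\alpha\sum_{i\in N'}d(i,c)$ for every $c\in C\setminus W$ and every $N'\subseteq N$ with $|N'|\ge\gamma\frac nk$;
\item is in the \emph{$\alpha$-$q$-core} if, for every finite $C'\subseteq C$ with $|C'|\ge q$, every $N'\subseteq N$ with $|N'|\ge|C'|\frac nk$ has a member $i$ with $d^q(i,W)\le\alpha\, d^q(i,C')$.
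\end{itemize}
\end{definition}

The $\alpha$-$1$-core is the same as $\alpha$-proportional fairness. If a group violates one of the conditions, we say that it \emph{deviates} to $c$ or to $C'$.

Our first two lower bounds place many copies of a small space far apart, so that some copy receives few centers. This device goes back to \citet{CFLM19}; see also \citet{CDO26a}. A \emph{$(q,m)$-gadget} is a pseudometric space consisting of $(q+1)m-1$ agents. It defines an instance with $N=C$ as follows. Take $m$ copies of the gadget and let $k=(q+1)m-1$. Agents in different copies are at distance $M$, where $M$ exceeds both $3$ and the diameter of the gadget. Then $\frac nk=m$, and every outcome has at most $q$ centers in some copy. We call such a copy \emph{poor}.

\subsection{Proportional fairness versus individual fairness}

If $N=C$, each of these two notions can be approximated within a factor of $2$. The following theorem shows that the two guarantees are incompatible.

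\begin{theorem}\label{thm:pf-if}
Let $2\le\alpha<1+\sqrt2$ and $1\le\beta<\frac{\alpha^2+1}{\alpha^2-\alpha}$. There is an instance with $N=C$ in which no outcome satisfies both $\alpha$-proportional fairness and $\beta$-individual fairness.
\end{theorem}

The bound on $\beta$ equals $\frac52$ at $\alpha=2$, and it exceeds $2$ for every $\alpha$ in the stated range.

\begin{proof}
By continuity, there is an $a\in(\alpha,1+\sqrt2)$ with $\beta<\frac{a^2+1}{a^2-a}$. Put $x=\frac1a$ and $\rho=\frac{a+1}{a(a-1)}$. Then
\[
x<\rho,\qquad x+\rho=\frac{2}{a-1}<2,\qquad 1+x+\rho=a\rho,\qquad \beta<1+\rho.
\]
Consider the graph with vertices $u_t,v_t,w_t$ for $t\in\mathbb Z_5$ and the following edges:
\begin{itemize}
\item $u_t$ is joined to $v_t$ with length $x$, and to $v_{t-1}$ and $v_{t+1}$ with length $\rho$;
\item $w_t$ is joined to $v_t$, $v_{t-2}$, and $v_{t+2}$ with length $1$.
\end{itemize}
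Place $11$ agents on each $v_t$ and one agent on every other vertex. There are $65=2\cdot33-1$ agents, so this is a $(1,33)$-gadget. In the resulting instance, the agent on any $w_t$ has $r(w_t)\le1$.

A path between two different $v$-vertices starts with two edges of total length $x+\rho$, $2\rho$, or $2$. Such vertices are therefore at distance at least $x+\rho$. All edges at $w_t$ have length $1$, and none of them leads to $v_{t\pm1}$. Hence
\begin{equation}\label{eq:wv}
d(w_t,v_t)=1\qquad\text{and}\qquad d(w_t,v_{t\pm1})\ge1+x+\rho=a\rho.
\end{equation}
A path from $w_{t+1}$ to $u_t$ either visits $v_t$, or starts with an edge of length $1$ and ends with another edge of length $\rho$. In both cases its length is at least $1+\rho$, so
\begin{equation}\label{eq:wu}
d(w_{t+1},u_t)\ge1+\rho.
\end{equation}

Let $W$ satisfy $\beta$-individual fairness, and consider a poor copy. As $\beta<M$, this copy contains exactly one center, which is within distance $\beta$ of all five $w$-vertices. By \eqref{eq:wv} and \eqref{eq:wu}, both $v_t$ and $u_t$ are farther than $\beta$ from $w_{t+1}$. So the center lies on some $w_t$. Now consider the $33$ agents on $v_{t-1}$, $v_t$, and $v_{t+1}$. By \eqref{eq:wv}, each of them is at least $a>\alpha$ times as far from $W$ as from $u_t$. They deviate to $u_t$.
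\end{proof}

\subsection{The \texorpdfstring{$q$}{q}-core versus individual fairness}

For $q\ge2$ the conflict is sharper. Individual fairness can force the centers to be spread out, while a large group would like to have $q$ of them in one place.

\begin{theorem}\label{thm:core-if}
Let $q\ge2$, $2\le\beta<3$, and $1\le\alpha<\frac3{\beta-1}$. There is an instance with $N=C$ and $k\ge q$ in which no outcome in the $\alpha$-$q$-core satisfies $\beta$-individual fairness.
\end{theorem}

\begin{proof}
Choose $\rho>\beta-1\ge1$ with $\alpha\rho<3$. Take vertices $v_1,\dots,v_{2q+1}$. For each pair $e=\{s,t\}$ of distinct indices, add a vertex $w_e$ that is joined to $v_s$ and $v_t$ with length $1$. Add a vertex $z$ that is joined to every $v_s$ with length $\rho$. Place $H=2q^2+2q+1$ agents on each $v_s$, one agent on each $w_e$, and $q$ agents on $z$. The number of agents is
\[
(2q+1)H+q(2q+1)+q=(q+1)\cdot2H-1,
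\]
so this is a $(q,2H)$-gadget. In the resulting instance, $r(w_e)\le1$ for every pair $e$. Further, $d(w_e,z)=1+\rho$, $d(w_e,v_s)=3$ if $s\notin e$, and $d(w_e,w_f)=4$ if $e\cap f=\emptyset$. All three distances exceed $\beta$.

Let $W$ satisfy $\beta$-individual fairness, and consider a poor copy. A center on $v_s$ \emph{marks} the index $s$, a center on $w_e$ marks both indices in $e$, and a center on $z$ marks nothing. Each $w_e$ has a center within distance $\beta$, so each pair $e$ contains a marked index. Thus at least $2q$ indices are marked. The copy has at most $q$ centers, so it has exactly $q$, and they lie on vertices $w_e$ with pairwise disjoint pairs $e$.

Consequently, an agent $i$ on any $v_s$ has at most one center at distance less than $3$. As $q\ge2$, we get $d^q(i,W)\ge3>\alpha\rho$. There are $(2q+1)H\ge q\frac nk$ such agents in the copy, and they deviate to the $q$ candidates on $z$.
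\end{proof}

\subsection{The \texorpdfstring{$q$}{q}-core for different values of \texorpdfstring{$q$}{q}}

Even if individual fairness is dropped, the factor $1+\sqrt2$ does not extend to all $q$ at once.

\begin{proposition}\label{prop:allq}
There is an instance with $n=k=3$ in which, for every $\alpha<\frac52$, no outcome is in the $\alpha$-$q$-core for all $q\in\{1,2,3\}$.
\end{proposition}

\begin{proof}
Join each agent $i\in\{1,2,3\}$ to a candidate $e_i$ with length $1$. A vertex $g$ holds two candidates and is joined to agents $1$ and $2$ with length $2$. A vertex $z$ holds three candidates and is joined to agents $1$ and $2$ with length $\frac52$, and to agent $3$ with length $3$. There are no other candidates.

Suppose that $W$ is in all three cores. For $q=1$, agent $i$ alone may propose $e_i$, so every agent has a center at distance less than $\frac52$. In particular, $e_3\in W$. If $W$ has no center on $g$, then $W=\{e_1,e_2,e_3\}$. In this case $d^2(1,W)=d^2(2,W)=5$, and agents $1$ and $2$ deviate to the candidates on $g$. If $W$ has a center on $g$, then $|W|\le3$ gives $d^3(3,W)\ge d(3,g)=\frac{15}2$, and $d^3(i,W)\ge d(i,e_3)=\frac{13}2$ for $i\in\{1,2\}$. In this case the three agents deviate to the candidates on $z$.
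\end{proof}

\section{Guarantees from multiwinner voting axioms}
\label{sec:axioms}

We now turn to the upper bounds. We first introduce metric priceability and show how to satisfy it. We then treat the transferable core, for which mJR suffices, and finally the $q$-core. Finiteness of $C$ is needed only for the algorithm.

\subsection{Metric JR axioms and metric priceability}

An outcome $W$ satisfies \emph{mPJR} \citep{KP24,ALMV24} if, for every $y\ge0$, every positive integer $\ell$, and every $N'\subseteq N$ with $|N'|\ge\ell\frac nk$,
\[
\Big|C\cap\bigcap_{i\in N'}B(i,y)\Big|\ge\ell
\qquad\text{implies}\qquad
\Big|W\cap\bigcup_{i\in N'}B(i,y)\Big|\ge\ell.
\]
It satisfies \emph{mJR} if this holds for $\ell=1$. We use one published result about these axioms.

\begin{theorem}[\citealp{KP24}]\label{thm:kp}
Every outcome satisfying mJR satisfies $(1+\sqrt2)$-proportional fairness and, if $N\subseteq C$, $2$-individual fairness.
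\end{theorem}

For the stronger axiom, let every agent own $\frac kn$ units of money and let every center cost one unit. At radius $y$, an agent is willing to redirect all money that it does not spend within distance $y$. We ask that this money never suffices to buy a new candidate.

\begin{definition}\label{def:price}
An outcome $W$ is \emph{metrically priceable} if there are payments $p_i(w)\ge0$, for $i\in N$ and $w\in W$, with the following properties. We write $p_i(S)=\sum_{w\in S\cap W}p_i(w)$ for any set $S$.
\begin{enumerate}
\item[(P1)] $p_i(W)\le\frac kn$ for every $i\in N$.
\item[(P2)] $\sum_{i\in N}p_i(w)=1$ for every $w\in W$.
\item[(P3)] $\sum_{i\in N\cap B(c,y)}\big(\frac kn-p_i(B(i,y))\big)<1$ for every $c\in C\setminus W$ and every $y\ge0$.
\end{enumerate}
\end{definition}

By (P1), the summands in (P3) are nonnegative. So (P3) also holds for every subset of $N\cap B(c,y)$.

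\begin{proposition}\label{prop:pjr}
Every metrically priceable outcome satisfies mPJR, and hence mJR.
\end{proposition}

\begin{proof}
Let $|N'|\ge\ell\frac nk$, and suppose that $\ell$ candidates lie within distance $y$ of every member of $N'$. If all of them are in $W$, we are done. Otherwise, (P3) gives $\sum_{i\in N'}p_i(B(i,y))>\ell-1$. By (P2), these payments go to at least $\ell$ centers.
\end{proof}

The \textsc{expanding approvals} algorithm \citep{AL20,ALMV24} produces such payments. Initially, $W$ is empty and every agent has a budget of $\frac kn$. The algorithm goes through the agent--candidate distances $\delta$ in increasing order. While there is a candidate $c\notin W$ for which the agents in $B(c,\delta)$ have a remaining budget of at least $1$, it adds $c$ to $W$ and charges these agents a total of $1$, within their budgets. All payments can be chosen as multiples of $\frac1n$, so the algorithm runs in polynomial time. The total budget is $k$, so it selects at most $k$ centers.

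\begin{proposition}\label{prop:ea}
If $C$ is finite, every outcome of \textnormal{\textsc{expanding approvals}} is metrically priceable.
\end{proposition}

\begin{proof}
The payments of the algorithm satisfy (P1) and (P2). Fix $c\notin W$ and $y\ge0$, and consider the moment at which all distances $\delta\le y$ have been processed. So far, agent $i$ has paid only for centers in $B(i,y)$, so its remaining budget is at least $\frac kn-p_i(B(i,y))$. Since $c$ was not added, the remaining budgets in $B(c,y)$ sum to less than $1$. This proves (P3).
\end{proof}

\subsection{The exact transferable core bound for mJR outcomes}

Kellerhals and Peters derived the factor $\frac{2\gamma}{\gamma-1}$ from mJR. We show that the exact factor is $\tau(\gamma)$, as defined in \eqref{eq:tau}. For $\gamma=2$, $4$, and $9$, this replaces the factors $4$, $\frac83$, and $\frac94$ by $3$, $2$, and $\frac32$.

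\begin{theorem}\label{thm:tc}
Every outcome satisfying mJR is in the $(\gamma,\tau(\gamma))$-transferable core for all $\gamma>1$.
\end{theorem}

The proof represents each agent by the interval of radii at which it reaches a proposed candidate but no center. \citet{HVE26} use such intervals in a verification algorithm.

\begin{proof}
Let $W$ satisfy mJR, so that in particular $W\neq\emptyset$. Let $c\in C\setminus W$, and let $N'\subseteq N$ with $|N'|\ge\gamma\frac nk$. If $d(c,W)=0$, no agent is closer to $c$ than to $W$. We may thus scale the distances so that $d(c,W)=1$. For $i\in N'$, let $x_i=d(i,c)$, and let $g_i=\max\{0,d(i,W)-x_i\}$ be the gain of $i$. The triangle inequality gives $d(i,W)\le x_i+1$ and $1\le x_i+d(i,W)$. Hence
\begin{equation}\label{eq:gain}
0\le g_i\le1\qquad\text{and}\qquad x_i\ge\tfrac12(1-g_i).
\end{equation}
Put $\lambda=\tau(\gamma)-1>0$. It suffices to show that $\sum_{i\in N'}g_i\le\lambda\sum_{i\in N'}x_i$. By \eqref{eq:tau},
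\begin{equation}\label{eq:lambda}
m-\tfrac\lambda2\,m(m-2)\le\tfrac{\lambda\gamma}2\qquad\text{for every positive integer }m.
\end{equation}

Assign to each agent with $g_i>0$ the interval $[x_i,x_i+g_i)$. The agents whose intervals contain a given $y$ satisfy $d(i,c)\le y<d(i,W)$. By mJR, there are at most $h=\lceil\frac nk\rceil-1$ of them. Coloring the intervals greedily in the order of their left endpoints therefore splits the agents with $g_i>0$ into at most $h$ \emph{chains}, each consisting of pairwise disjoint intervals.

Let $\phi_i=g_i-\lambda(x_i-\frac12)$. If $g_i=0$, then $\phi_i\le0$ by \eqref{eq:gain}. We claim that the values $\phi_i$ in any one chain sum to at most $\frac{\lambda\gamma}2$. Number the agents of the chain $1,\dots,t$ from left to right. Disjointness and \eqref{eq:gain} give $x_j-\frac12\ge-\frac{g_1}2+\sum_{s<j}g_s$. Thus
\begin{equation}\label{eq:chain}
\sum_{j=1}^t\phi_j\le g_1\Big(1-\frac\lambda2(t-2)\Big)+\sum_{j=2}^tg_j\big(1-\lambda(t-j)\big).
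\end{equation}
Let $m\in\{1,\dots,t\}$ be largest such that $\lambda(m-2)\le1$. The nonnegative coefficients in the last sum of \eqref{eq:chain} are exactly the numbers $1-\lambda s$ for $0\le s\le m-2$. The coefficient of $g_1$ is at most $1-\frac\lambda2(m-2)$, which is positive. As all $g_j$ lie in $[0,1]$, we obtain
\[
\sum_{j=1}^t\phi_j\le1-\frac\lambda2(m-2)+\sum_{s=0}^{m-2}(1-\lambda s)=m-\frac\lambda2\,m(m-2).
\]
The claim now follows from \eqref{eq:lambda}. Summing over all chains and using $|N'|\ge\gamma h$ yields
\[
\sum_{i\in N'}(g_i-\lambda x_i)=\sum_{i\in N'}\phi_i-\frac\lambda2|N'|\le\frac\lambda2\big(\gamma h-|N'|\big)\le0.\qedhere
\]
\end{proof}

The bound is tight already on the real line.

\begin{proposition}\label{prop:tc-tight}
For every $\gamma>1$ and $1\le\alpha<\tau(\gamma)$, there is an instance on the real line with an outcome that satisfies mJR and is not in the $(\gamma,\alpha)$-transferable core.
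\end{proposition}

\begin{proof}
Let $m$ attain the maximum in \eqref{eq:tau}. Then $m\le\gamma$, because $\frac\gamma m+m>\gamma+1$ whenever $m>\gamma$. For a large integer $h$, let $k=\lceil\gamma\rceil$ and $n=k(h+1)$. The candidates are $c=0$ and $w=1$, and the outcome is $W=\{w\}$. Place $h$ agents on each of the points $0,-1,\dots,-(m-1)$, and all other agents on $\frac12$. For each $y$, at most $h<\frac nk$ agents satisfy $d(i,c)\le y<d(i,w)$. So $W$ satisfies mJR.

Let $N'$ consist of $\lceil\gamma(h+1)\rceil$ agents, including all $mh$ agents on nonpositive points. As $h\to\infty$,
\[
\frac{\sum_{i\in N'}d(i,W)}{\sum_{i\in N'}d(i,c)}\longrightarrow\frac{m(m+1)+(\gamma-m)}{m(m-1)+(\gamma-m)}=\tau(\gamma).\qedhere
\]
\end{proof}

\subsection{Core bounds for metrically priceable outcomes}

We come to the main upper bound.

\begin{theorem}\label{thm:core}
Every metrically priceable outcome is in the $3$-$q$-core for all $q\le k$.
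\end{theorem}

As in \citet{EM25} and \citet{KP24}, each deviating agent marks its $q$ closest candidates in the proposal $C'$. The earlier proofs then pass to one large subgroup with overlapping marks. The difficulty is that a candidate marked by many agents may already be a center, and (P3) says nothing about centers. We avoid this by keeping the whole group and canceling the centers in $C'$, together with the money paid for them. The next lemma bounds the money that remains around each of the other proposed candidates.

\begin{lemma}\label{lem:local}
Let $W$ be metrically priceable with payments $p$. Let $C'\subseteq C$, $c\in C\setminus W$, and $y\ge0$. Then every $S\subseteq N\cap B(c,y)$ satisfies
\[
\sum_{i\in S}\Big(\frac kn-p_i(C')\Big)<1+\big|(W\setminus C')\cap B(c,2y)\big|.
\]
\end{lemma}

\begin{proof}
Let $Y=(W\setminus C')\cap B(c,2y)$. For $i\in S$ we have $B(i,y)\subseteq B(c,2y)$, so every center in $B(i,y)$ belongs to $C'$ or to $Y$. Hence
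\[
\frac kn-p_i(C')\le\Big(\frac kn-p_i(B(i,y))\Big)+p_i(Y).
\]
Sum this over $i\in S$. The terms in parentheses add up to less than $1$ by (P3), and the terms $p_i(Y)$ add up to at most $|Y|$ by (P2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Let $W$ be metrically priceable with payments $p$. Suppose that there are $C'\subseteq C$ with $|C'|\ge q$ and $N'\subseteq N$ with $|N'|\ge|C'|\frac nk$ such that
\begin{equation}\label{eq:dev}
d^q(i,W)>3\,d^q(i,C')\qquad\text{for all }i\in N'.
\end{equation}
For $i\in N'$, let $T_i$ be a set of $q$ candidates in $C'$ that are closest to $i$, and let $a_i=|T_i\setminus W|$. By \eqref{eq:dev}, $a_i\ge1$. In particular, $C'\setminus W$ is nonempty. Let $b_i=\frac kn-p_i(C')$, which is nonnegative by (P1). By (P2),
\begin{equation}\label{eq:money}
\sum_{i\in N'}b_i\ge|C'|-|C'\cap W|=|C'\setminus W|.
\end{equation}

Let each agent $i\in N'$ divide $b_i$ evenly among the $a_i$ candidates in $T_i\setminus W$. We claim that every $c\in C'\setminus W$ receives less than $1$. Summed over $c$, this contradicts \eqref{eq:money}.

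Fix $c\in C'\setminus W$ and let $S=\{i\in N':c\in T_i\}$. We may assume that $S\neq\emptyset$. Let $i_1\in S$ maximize $d^q(i,C')$, and let $y$ be this maximum. Let $i_2\in S$ minimize $a_i$, and let $a$ be this minimum. For every $i\in S$ we have $c\in T_i\subseteq B(i,y)$. Therefore
\[
S\subseteq B(c,y)\qquad\text{and}\qquad T_{i_2}\subseteq B(c,2y)\subseteq B(i_1,3y).
\]
By \eqref{eq:dev} for $i_1$, the ball $B(c,2y)$ contains at most $q-1$ centers. Among them are the $q-a$ centers in $T_{i_2}\cap W$, all of which belong to $C'$. It follows that
\[
\big|(W\setminus C')\cap B(c,2y)\big|\le(q-1)-(q-a)=a-1.
\]
Lemma~\ref{lem:local} now gives $\sum_{i\in S}b_i<a$. So the amount that $c$ receives is
\[
\sum_{i\in S}\frac{b_i}{a_i}\le\frac1a\sum_{i\in S}b_i<1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run \textsc{expanding approvals}. By Propositions~\ref{prop:ea} and~\ref{prop:pjr}, its outcome is metrically priceable and satisfies mJR. Parts (1), (2), and (3) follow from Theorems~\ref{thm:core}, \ref{thm:tc}, and~\ref{thm:kp}, respectively. Optimality follows from Theorems~\ref{thm:pf-if} and~\ref{thm:core-if} with $\beta=2$.
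\end{proof}

Finally, we show that an axiom stronger than mPJR is needed for Theorem~\ref{thm:core}. Under mPJR alone, the factor $5$ of Kellerhals and Peters cannot be lowered.

\begin{proposition}\label{prop:five}
There is an instance with an outcome that satisfies mPJR and, for $q=5$, is not in the $\alpha$-$q$-core for any $\alpha<5$.
\end{proposition}

\begin{proof}
Let $N=\{1,\dots,15\}^5$ and $k=5\cdot15^4$, so that $\frac nk=3$. The \emph{color} of an agent is the sum of its coordinates modulo $3$. Partition $N$ arbitrarily into $k$ triples. There are three kinds of candidates:
\begin{itemize}
\item one for each of the $k$ axis-parallel lines, joined to the agents on that line with length $1$;
\item one for each color, joined to the agents of that color with length $1$;
\item one for each of the first $k-3$ triples, joined to the agents in that triple with length $3$.
\end{itemize}
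Let $W$ consist of the $k$ color and triple candidates. Distinct agents are at distance at least $2$. Every line contains exactly five agents of each color, so every agent is within distance $3$ of all three color candidates.

We check mPJR. For $y<1$, no ball $B(i,y)$ contains a candidate. For $1\le y<3$, the candidates in $B(i,y)$ are the five lines through $i$ and the color of $i$. The color is a center, which settles $\ell=1$. For $\ell\ge2$, a group has at least six members. They have at most one line and at most one color in common, and they cannot have both. So the condition is vacuous. For $y\ge3$, a group of at least $3\ell$ agents meets at least $\ell$ triples. Its balls thus contain at least $\ell-3$ triple candidates and all three color candidates, as required.

The only centers at distance less than $5$ from an agent $i$ are the three colors and possibly the triple of $i$. Hence $d^5(i,W)\ge5$. The set $C'$ of all $k$ lines satisfies $d^5(i,C')=1$ for every $i$, so $N$ deviates to $C'$.
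\end{proof}

\section{Conclusion and future work}

Subject to optimal individual fairness, the best factor for the $q$-core is $1+\sqrt2$ for $q=1$ and $3$ for every $q\ge2$. One efficiently computable outcome attains all of these factors, together with a transferable core factor that tends to $1$ for large groups.

Our matching lower bounds depend on individual fairness. Without it, the best factor that holds for all $q$ at once lies between $\frac52$ and $3$, and we do not know its value. Our results also do not narrow the gap for proportional fairness alone with arbitrary candidate sets. They do constrain how the upper bound could be improved: by Theorem~\ref{thm:pf-if}, any rule that beats $1+\sqrt2$ must sometimes violate $2$-individual fairness, and hence mJR.

It would be interesting to know whether the trade-off in Theorem~\ref{thm:pf-if} is tight. For example, if $N\subseteq C$, is there always an outcome that satisfies $2$-proportional fairness and $\frac52$-individual fairness?

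\end{document}
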